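# Sharp Step Sizes and Strong Convergence of On-Line Gradient Methods for Two-Layer Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The on-line gradient method with a constant step size is studied for linearly independent inputs and nonconvex error functions. An explicit step size condition for convergence is proved. It is exact for a normalized class of inputs and asymptotically exact, constant included, in general. For networks with one output, the weights are shown either to converge or to tend to infinity, with no convexity, no Łojasiewicz inequality and no assumption on the stationary set.

**Key words:** on-line gradient method; feedforward neural network; sharp step size; strong convergence.

**Classification:** AMS(2020) 68T07, 90C26

## 1. Introduction

The on-line gradient method (OGM) changes the weights of a network after each training example. Li, Wu and Zhang [1], extending work of Wu and Xu (see [2]), studied it for two-layer networks with $J$ linearly independent inputs. They proved that the gradient of the energy tends to zero (weak convergence) if the constant step size is small enough. For convergence of the weights (strong convergence) they assumed a strongly convex energy.

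Later work has improved both statements. Solodov [3] treated non-vanishing step sizes under a growth condition. The explicit ranges of Nguyen et al. [4] and of Fan, Thrampoulidis and Schmidt [5] allow, for a fixed order and well-conditioned inputs of unit length, steps of order $J^{-3/2}$. Data-dependent ranges are known for convex errors [6], and a sharp logarithmic factor is known in convergence estimates for linear equations [7,8]. For nonconvex energies, strong convergence has been obtained from restrictions on the stationary set [9,10] or from a Łojasiewicz-type inequality [11,12]. Some additional structure is needed, since bounded gradient trajectories of a general smooth function may fail to converge [11].

This paper determines how large the step size can be, and removes the additional hypotheses for strong convergence. Let the eigenvalues of the Gram matrix lie in $[\lambda,\Lambda]$ and the second derivatives of the errors in $[-\ell,L]$, where $0<\ell\le L$. We prove that the largest step size guaranteeing convergence is
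$$
(1+o(1))\,\frac{4\pi\sqrt{\lambda\Lambda}}{(\Lambda^2-\lambda^2)\sqrt{\ell L}\,\ln J},\qquad J\to\infty. \tag{1.1}
$$
We find its exact value when $J$ is even, the inputs have squared length $(\lambda+\Lambda)/2$, and either there are at least two outputs or $\Lambda/\lambda$ is close to $1$. For one output we also prove that the hypotheses of the weak convergence theorem already force every bounded weight sequence to converge. To our knowledge these results are new.

Three known tools are used: Mathias's treatment of Hadamard products with circulants [13], the two-point inequality for functions of bounded curvature [14], and the frequency-domain method of Popov and of integral quadratic constraints (see [15]).

Section 2 contains the setting, five lemmas and three preliminary theorems. Section 3 derives weak convergence, strong convergence and a rate, and then proves that the step size condition is sharp. Section 4 compares the assumptions with earlier ones and gives examples.

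## 2. Preliminary Theorems

Consider a network with $n$ inputs and $p$ outputs; the case treated in [1] is $p=1$. The training inputs are $\xi^1,\dots,\xi^J\in\mathbb R^n$, where $J\ge2$. The weight is $\omega\in\mathbb R^{p\times n}$, and the energy is
$$
E(\omega)=\sum_{j=1}^J E_j(\omega\xi^j),\qquad E_j:\mathbb R^p\to[0,\infty).
$$
The activation function and the desired output are absorbed into $E_j$. With step size $\eta>0$, OGM in the fixed order is
$$
\omega^{mJ+j}=\omega^{mJ+j-1}-\eta E_j'(\omega^{mJ+j-1}\xi^j)(\xi^j)^T,\qquad 1\le j\le J,\ m\ge0. \tag{2.1}
$$
We speak of *arbitrary orders* if each cycle $m$ may use its own permutation of the examples. Constants added to $E_j$ do not affect the algorithm, so we always normalize $\inf E_j=0$. Vectors and weights carry the Euclidean norm, and $J\times J$ matrices the operator norm.

The assumptions are the following.

**(C1)** The eigenvalues of $G=(\xi^j\cdot\xi^{j'})$ lie in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$.

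**(C2)** Each $E_j$ is continuously differentiable, and for constants $0<\ell\le L$ and all $x,h$,
$$
-\tfrac{\ell}{2}\|h\|^2\le E_j(x+h)-E_j(x)-E_j'(x)\cdot h\le\tfrac L2\|h\|^2 .
$$

**(C3)** For some $\mu>0$, $\|E_j'(x)\|^2\ge2\mu E_j(x)$ for all $j$ and $x$.

**Remark 1** The Polyak–Łojasiewicz condition (C3) is used only for the linear rate in Theorem 3.3. The derivatives $E_j'$ need not be bounded.

Put
$$
a=\frac{\Lambda+\lambda}2,\qquad b=\frac{\Lambda-\lambda}2,\qquad \rho=\max_j\big|\|\xi^j\|^2-a\big|.
$$
Thus $\|G-aI\|\le b$ and $\rho\le b$. For $0<\theta<2\pi$ write $\tau=\cot(\theta/2)$, and define
$$
M(\theta)=\frac1J\sum_{r=0}^{J-1}\Big|\cot\frac{\theta+2\pi r}{2J}\Big|,\qquad
\sigma_J=\Big(\max_{0<\theta\le\pi}\big[b^2M(\theta)^2-a^2\tau^2\big]\Big)^{1/2}. \tag{2.2}
$$
Lemma 2.3 shows that the maximum exists. Our main step size condition is
$$
P>0\quad\text{and}\quad PQ>\sigma_J^2,\qquad\text{where}\quad P=\frac2{\eta L}-a-\rho,\quad Q=\frac2{\eta\ell}+a-\rho. \tag{2.3}
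$$
Note that $Q\ge P+2a$.

A $J\times J$ matrix acts on $x=(x_1,\dots,x_J)\in(\mathbb R^p)^J$ through the index $j$. Set
$$
f(x)=\sum_jE_j(x_j),\qquad u^k=(\omega^k\xi^j)_{j=1}^J,\qquad e_k=\|f'(u^k)\|.
$$
Let $z_j^m$ be the point at which $E_j'$ is evaluated in cycle $m$, and let $d^m=f'(z^m)$. Then
$$
u^{(m+1)J}=u^{mJ}-\eta Gd^m,\qquad z^m=u^{mJ}-\eta T_md^m, \tag{2.4}
$$
where $(T_m)_{jj'}=G_{jj'}$ if $j'$ precedes $j$ in cycle $m$, and $(T_m)_{jj'}=0$ otherwise. Let $\Gamma$ be the largest norm of such a matrix over all orders.

For a matrix $B$ define $\widetilde B_{jj'}=\operatorname{sgn}(j-j')B_{jj'}$. Let $D$ be the diagonal part of $G$, and let $K=\widetilde G$, which is skew-symmetric. In the fixed order,
$$
T_m=T=\tfrac12(G-D+K). \tag{2.5}
$$

**Lemma 2.1** (cf. [14, Theorem 3.1]) *Assume (C2), and let $y=E_j'(x+h)-E_j'(x)$. Then*
$$
\Big|E_j(x+h)-E_j(x)-\tfrac12\big(E_j'(x)+E_j'(x+h)\big)\cdot h\Big|\le\frac{(Lh-y)\cdot(\ell h+y)}{2(L+\ell)}. \tag{2.6}
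$$
*Moreover, $E_j'$ is $L$-Lipschitz and $\|E_j'(x)\|^2\le2LE_j(x)$.*

**Proof** The function $F=E_j+\frac\ell2\|\cdot\|^2$ is convex and satisfies the upper bound in (C2) with $L+\ell$ in place of $L$. For such a function, [16, Theorem 2.1.5] gives
$$
F(x)\ge F(x+h)-F'(x+h)\cdot h+\frac{\|F'(x+h)-F'(x)\|^2}{2(L+\ell)}.
$$
The expression inside the absolute value in (2.6) is the same for $F$ as for $E_j$. It is therefore at most
$$
\tfrac12(\ell h+y)\cdot h-\frac{\|\ell h+y\|^2}{2(L+\ell)},
$$
which is the right side of (2.6). Exchanging the two points gives the other sign.

Nonnegativity of the right side means $\|y-\frac{L-\ell}2h\|\le\frac{L+\ell}2\|h\|$, so $\|y\|\le L\|h\|$. For the last assertion take $h=-E_j'(x)/L$ in (C2). □

For $\theta=\pi$ the bound in the next lemma is due to Mathias [13], and the use of the circulant structure is his idea. We need every $\theta$, together with an extremal matrix of a special form.

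**Lemma 2.2** *For every $J\times J$ matrix $B$ and $0<\theta<2\pi$,*
$$
\|\tau B+i\widetilde B\|\le M(\theta)\|B\|. \tag{2.7}
$$
*If $J$ is even, there are a real symmetric matrix $S$ and a vector $v$ with all $|v_j|=1$ such that*
$$
S^2=I,\qquad S_{jj'}=0\ \text{ for even } j-j',\qquad(\tau S+i\widetilde S)v=M(\theta)v. \tag{2.8}
$$

**Proof** Let $\zeta=e^{i\theta}$, $\zeta_r=e^{i(\theta+2\pi r)/J}$ and $c_r=\cot\frac{\theta+2\pi r}{2J}$. Since $\zeta_r^J=\zeta$,
$$
c_r=i\frac{\zeta_r+1}{\zeta_r-1}=\frac{i}{\zeta-1}\Big(1+\zeta+2\sum_{h=1}^{J-1}\zeta_r^h\Big)=\tau+(\tau-i)\sum_{h=1}^{J-1}\zeta_r^h .
$$
Orthogonality of the roots of unity and complex conjugation give
$$
\frac1J\sum_{r=0}^{J-1}c_r\zeta_r^h=\tau+i\operatorname{sgn}h,\qquad|h|<J. \tag{2.9}
$$
With the unitary matrices $U_r=\operatorname{diag}(\zeta_r^j)_{j=1}^J$, it follows that
$$
\tau B+i\widetilde B=\frac1J\sum_rc_rU_rBU_r^*.
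$$
This proves (2.7).

Let $J$ be even. Then $c_r>0$ for $r<J/2$ and $c_r<0$ otherwise. Put $\alpha_r=(2r+1)\pi/J-\pi/2$. The vectors $\varphi_r=(e^{-ij\alpha_r})_j$ form an orthogonal basis. Define $S\varphi_r=(\operatorname{sgn}c_r)\varphi_r$. Then $S^2=I$, and $\alpha_{r+J/2}=\alpha_r+\pi$ gives
$$
S_{jj'}=\frac{1-(-1)^{j-j'}}J\sum_{r<J/2}e^{-i(j-j')\alpha_r}.
$$
The set $\{\alpha_r:r<J/2\}$ is symmetric about $0$. Hence $S$ is real and symmetric, with the required zeros. For $v_j=e^{ij(\theta/J-\alpha_0)}$ we have $U_r^*v=\varphi_r$, and so $(\tau S+i\widetilde S)v=\frac1J\sum_r|c_r|v$. □

**Lemma 2.3** *We have $M(2\pi-\theta)=M(\theta)$, and $M(\theta)-\tau$ is bounded on $(0,\pi]$. The maximum in (2.2) exists and is positive. With absolute constants in the terms $O(1)$,*
$$
\sigma_J=\frac{ab}{\sqrt{\lambda\Lambda}}\Big(\frac2\pi\ln J+O(1)\Big), \tag{2.10}
$$
*and, under (C1),*
$$
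\Gamma\le\min\Big\{b\Big(\frac1\pi\ln J+O(1)\Big),\ \frac{\operatorname{tr}G}{\sqrt2}\Big\}. \tag{2.11}
$$

**Proof** The symmetry follows on replacing $r$ by $J-1-r$. For $0<\theta\le\pi$, use (2.9) with $h=0$ and collect the negative $c_r$. This gives $M(\theta)=\tau+\nu(\theta)$, where
$$
\nu(\theta)=\frac2J\sum_{r=1}^{\lfloor J/2\rfloor}\cot\frac{2\pi r-\theta}{2J}.
$$
On $[0,\pi]$ the function $\nu$ is nonnegative and increasing. Since $\cot x-1/x$ is bounded on $(0,\pi/2]$, we have $\nu(\theta)=\frac2\pi\ln J+O(1)$ uniformly in $\theta$.

The bracket in (2.2) tends to $-\infty$ as $\theta\to0$ and is positive at $\pi$, so it has a positive maximum. For a constant $c\ge0$,
$$
\max_{\tau\ge0}\big[b^2(\tau+c)^2-a^2\tau^2\big]=\frac{a^2b^2c^2}{a^2-b^2},\qquad a^2-b^2=\lambda\Lambda.
$$
Taking $c=\nu(0)$ and $c=\nu(\pi)$ proves (2.10).

By (2.7) with $B=G-aI$ we have $\|K\|\le bM(\pi)$. Also $\|G-D\|\le2b$. Now (2.5) gives the first bound in (2.11), because a change of order only relabels the examples. The second follows from $\|T\|^2\le\sum_{j>j'}G_{jj'}^2\le\frac12(\operatorname{tr}G)^2$. □

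From now on $C$ denotes positive constants that depend only on $G$, $\eta$ and the constants in the assumptions.

**Lemma 2.4** *Assume (C1) and (C2). For arbitrary orders and any $\eta>0$,*
$$
\lambda e_k^2\le\|E'(\omega^k)\|^2\le\Lambda e_k^2,\qquad\|\omega^{k+1}-\omega^k\|\le\eta\sqrt\Lambda\,e_k,
$$
$$
e_{k+1}\le Ce_k,\qquad|E(\omega^{k+1})-E(\omega^k)|\le Ce_k^2,
$$
$$
\|d^m\|\le Ce_{mJ},\qquad e_{mJ}\le(1+\eta L\Gamma)\|d^m\|,\qquad f(z^0)\le CE(\omega^0).
$$

**Proof** The first line follows from $\|E'(\omega^k)\|^2=\langle Gf'(u^k),f'(u^k)\rangle$ and $\|\xi^j\|^2\le\Lambda$. The columns of $G$ have norm at most $\Lambda$, so $\|u^{k+1}-u^k\|\le\eta\Lambda e_k$. As $f'$ is $L$-Lipschitz, this gives the second line.

Each $d_j^m$ is a component of some $f'(u^k)$ with $mJ\le k<(m+1)J$, so $\|d^m\|\le Ce_{mJ}$. The bound on $e_{mJ}$ follows from $\|z^m-u^{mJ}\|\le\eta\Gamma\|d^m\|$. Finally, $f(z^0)\le f(u^0)+Ce_0^2$ and $e_0^2\le2Lf(u^0)$. □

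For $d,d'\in(\mathbb R^p)^J$ define
$$
s=\tfrac12(d'+d),\qquad t=\tfrac12(d'-d),\qquad w=Gs+Kt,
$$
$$
R(d,d')=2a\langle s,w\rangle-\|w\|^2+PQ\|t\|^2.
$$
We shall use the identities
$$
\langle w,t\rangle=\langle Gs,t\rangle,\qquad4\langle Bs,t\rangle=\langle Bd',d'\rangle-\langle Bd,d\rangle\quad(B=B^T). \tag{2.12}
$$

**Lemma 2.5** *Assume (C1) and (2.3). There is $\varepsilon>0$ such that every square-summable sequence $\{x^m\}_{m\in\mathbb Z}$ in $(\mathbb R^p)^J$ satisfies*
$$
\sum_{m\in\mathbb Z}R(x^m,x^{m+1})\ge\varepsilon\sum_{m\in\mathbb Z}\|x^m\|^2 .
$$

**Proof** Put $B=G-aI$. Then $K=\widetilde B$ and
$$
R=a^2\|s\|^2+PQ\|t\|^2-\|Bs+\widetilde Bt\|^2.
$$
Let $\hat x(\theta)=\sum_mx^me^{-im\theta}$. The sequences $s$, $t$ and $Bs+\widetilde Bt$ have Fourier transforms
$$
\tau y,\qquad iy,\qquad(\tau B+i\widetilde B)y,\qquad\text{where } y=e^{i\theta/2}\sin(\theta/2)\,\hat x(\theta).
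$$
By Parseval's identity and (2.7), the sum to be estimated is at least $\frac1{2\pi}\int_0^{2\pi}\chi\|\hat x\|^2d\theta$, where
$$
\chi(\theta)=\sin^2(\theta/2)\big[a^2\tau^2+PQ-b^2M(\theta)^2\big].
$$
By (2.3) and Lemma 2.3, $\chi$ is continuous and positive on $(0,2\pi)$, and it tends to $a^2-b^2>0$ at both ends. Take $\varepsilon=\inf\chi$. □

The proof of the next theorem does not require the energy to decrease in each cycle. It estimates the whole sequence of cycles at once.

**Theorem 2.1** *Assume (C1), (C2) and (2.3). Then OGM in the fixed order satisfies*
$$
\sum_{m=0}^\infty\|d^m\|^2\le CE(\omega^0). \tag{2.13}
$$

**Proof** *Step 1: an inequality for two successive cycles.* Form $s,t,w$ from the pair $(d^m,d^{m+1})$. By (2.4) and (2.5),
$$
z^{m+1}-z^m=-\eta(Gd^m+2Tt)=-\eta(w-Dt).
$$
Apply (2.6) with $x=z_j^m$, $h=-\eta(w_j-G_{jj}t_j)$ and $y=2t_j$. Put
$$
P_j=\frac2{\eta L}-G_{jj}\ge P,\qquad Q_j=\frac2{\eta\ell}+G_{jj}\ge Q.
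$$
Then $h-y/L=-\eta(w_j+P_jt_j)$ and $h+y/\ell=-\eta(w_j-Q_jt_j)$. So the right side of (2.6) equals $\eta\Phi(P_j,Q_j)$, where
$$
\Phi(X,Y)=\frac{(w_j+Xt_j)\cdot(w_j-Yt_j)}{X+Y}.
$$
This function is nonincreasing in each of $X,Y>0$, because
$$
\partial_X\Phi=-\frac{\|w_j-Yt_j\|^2}{(X+Y)^2},\qquad\partial_Y\Phi=-\frac{\|w_j+Xt_j\|^2}{(X+Y)^2}.
$$
Since $P+Q\ge2a$, we obtain
$$
0\le\Phi(P_j,Q_j)\le\Phi(P,Q)\le\frac1{2a}(w_j+Pt_j)\cdot(w_j-Qt_j).
$$
Summing (2.6) over $j$ and using (2.12) gives
$$
\begin{aligned}
\frac{2a}\eta\big[f(z^{m+1})-f(z^m)\big]&\le-2a\langle s,w-Dt\rangle+\langle w+Pt,w-Qt\rangle\\
&=-R(d^m,d^{m+1})+2a\langle Ds,t\rangle-(Q-P)\langle Gs,t\rangle .
\end{aligned}
$$
Define
$$
V_m=\frac{2a}\eta f(z^m)-\frac a2\langle Dd^m,d^m\rangle+\frac{Q-P}4\langle Gd^m,d^m\rangle .
$$
By (2.12), the preceding inequality reads
$$
R(d^m,d^{m+1})\le V_m-V_{m+1}. \tag{2.14}
$$
Also, $f(z^m)\ge\|d^m\|^2/(2L)$ and $P_j\ge P$ imply
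$$
V_m\ge\Pi(d^m),\qquad\text{where}\quad\Pi(d)=\frac{aP}2\|d\|^2+\frac{Q-P}4\langle Gd,d\rangle. \tag{2.15}
$$

*Step 2: a square-summable extension.* Fix $N\ge0$. Put $x^m=0$ for $m<0$ and $x^m=d^m$ for $0\le m\le N$. Continue the sequence by
$$
(G+K+PI)x^{m+1}=(K+PI-G)x^m,\qquad m\ge N.
$$
The matrix on the left is invertible, as its symmetric part is positive definite.

For the pair $(x^m,x^{m+1})$ with $m\ge N$, the recursion says that $w=-Pt$. Hence $\langle Gs,t\rangle=-P\|t\|^2$, that is,
$$
\langle Gx^{m+1},x^{m+1}\rangle-\langle Gx^m,x^m\rangle=-4P\|t\|^2.
$$
The vectors $t$ therefore form a square-summable sequence. So do the vectors $x^m=s-t=-[G^{-1}(K+PI)+I]t$. Furthermore, for $m\ge N$,
$$
R(x^m,x^{m+1})=-2aP\langle s,t\rangle-(Q-P)\langle Gs,t\rangle=\Pi(x^m)-\Pi(x^{m+1}).
$$
The sum of these terms is $\Pi(d^N)$.

*Step 3: conclusion.* Lemma 2.5, (2.14) and (2.15) give
$$
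\varepsilon\sum_{m=0}^N\|d^m\|^2\le R(0,d^0)+V_0-V_N+\Pi(d^N)\le R(0,d^0)+V_0.
$$
Since $\|d^0\|^2\le2Lf(z^0)$, the right side is at most $Cf(z^0)$. Apply Lemma 2.4 and let $N\to\infty$. □

For arbitrary orders we use the usual descent argument of [1,4], combined with the Kantorovich inequality and the bound $\Gamma$.

**Theorem 2.2** *Assume (C1), (C2) and*
$$
0<\eta<\bar\eta:=\frac{\sqrt{\lambda\Lambda}}{aL(\Gamma+\Lambda/2)}. \tag{2.16}
$$
*Then, for arbitrary orders, (2.13) holds and*
$$
E(\omega^{(m+1)J})\le E(\omega^{mJ})-\eta\lambda(1-\eta/\bar\eta)\|d^m\|^2. \tag{2.17}
$$

**Proof** Write $u=u^{mJ}$ and $d=d^m$. Since $\|f'(u)-d\|\le\eta L\Gamma\|d\|$, condition (C2) gives
$$
f(u-\eta Gd)\le f(u)-\eta\langle Gd,d\rangle+\eta^2L(\Gamma+\Lambda/2)\|d\|\,\|Gd\|.
$$
The matrix $(G-\lambda I)(\Lambda I-G)$ is positive semidefinite, so
$$
2\sqrt{\lambda\Lambda}\,\|d\|\,\|Gd\|\le\|Gd\|^2+\lambda\Lambda\|d\|^2\le2a\langle Gd,d\rangle.
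$$
This yields (2.17), and summation yields (2.13). □

The third theorem is geometric. It replaces convexity and the Łojasiewicz inequality in the proof of strong convergence.

**Theorem 2.3** *Let $\xi^1,\dots,\xi^J\in\mathbb R^n$ be arbitrary, and let $\psi_1,\dots,\psi_J:\mathbb R\to\mathbb R$ be continuous. Suppose that a sequence $\{\omega^k\}\subset\mathbb R^n$ satisfies*

(a) $\omega^{k+1}-\omega^k\to0$;

(b) $\psi_j(\omega^k\cdot\xi^j)\to0$ *for every* $j$;

(c) $\omega^{k+1}-\omega^k\in\operatorname{span}\{\xi^j:\psi_j(\omega^k\cdot\xi^j)\ne0\}$ *for every* $k$.

*Then either $\{\omega^k\}$ converges or $\|\omega^k\|\to\infty$.*

**Proof** Consider the open intervals
$$
I_j=\big(\liminf_k\omega^k\cdot\xi^j,\ \limsup_k\omega^k\cdot\xi^j\big),
$$
which may be empty or unbounded. By (a), each point of $I_j$ is a limit point of $\{\omega^k\cdot\xi^j\}$. By (b) and continuity, $\psi_j=0$ on $I_j$.

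Suppose that $\|\omega^k\|$ does not tend to infinity, so that the set $\Omega$ of limit points is nonempty. For $x\in\Omega$ put $A(x)=\{j:x\cdot\xi^j\notin I_j\}$. If $j\in A(x)$, then $x\cdot\xi^j$ is one of the two numbers defining $I_j$. Choose $x\in\Omega$ for which $A=A(x)$ has the fewest elements, and let $Z=\operatorname{span}\{\xi^j:j\in A\}$.

Assume that $\omega^k$ does not converge to $x$. Choose a closed ball $\mathcal B$ with centre $x$ and radius $r>0$, so small that:

1. infinitely many $\omega^k$ lie outside $\mathcal B$;
2. for $y\in\mathcal B$ and $j\notin A$, we have $y\cdot\xi^j\in I_j$;
3. for $y\in\mathcal B$ and $j\in A$, the number $y\cdot\xi^j$ is not an endpoint of $I_j$ different from $x\cdot\xi^j$.

If $y\in\Omega\cap\mathcal B$, then $A(y)\subset A$ by property 2, and so $A(y)=A$ by minimality. Property 3 then gives $y\cdot\xi^j=x\cdot\xi^j$ for all $j\in A$. Thus
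$$
y-x\perp Z\qquad\text{for all }y\in\Omega\cap\mathcal B. \tag{2.18}
$$

Take a subsequence $\omega^{k_q}\to x$ inside $\mathcal B$. Let $k_q'$ be the first index after $k_q$ with $\omega^{k_q'}\notin\mathcal B$. By (a), after passing to a subsequence, $\omega^{k_q'}\to y\in\Omega$ with $\|y-x\|=r$.

By (c) and property 2, every step taken from a point of $\mathcal B$ lies in $Z$. Hence $\omega^{k_q'}-\omega^{k_q}\in Z$, and in the limit $y-x\in Z$. Together with (2.18) this gives $y=x$, a contradiction. □

## 3. Convergence Theorems

Call the step size *admissible* if the order is fixed and (2.3) holds, or if the orders are arbitrary and (2.16) holds. The initial weight in Theorems 3.1–3.3 is arbitrary.

**Theorem 3.1** (weak convergence theorem) *Assume (C1) and (C2), and let $\eta$ be admissible. Then $E(\omega^k)$ converges, and*
$$
\sum_{k=0}^\infty\|E'(\omega^k)\|^2\le CE(\omega^0).
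$$
*In particular, $E'(\omega^k)\to0$ and $E_j'(\omega^k\xi^j)\to0$ for every $j$, and every limit point of $\{\omega^k\}$ is stationary.*

**Proof** Lemma 2.4 and Theorem 2.1 or 2.2 give
$$
\sum_ke_k^2\le C\sum_m\|d^m\|^2\le CE(\omega^0). \tag{3.1}
$$
By Lemma 2.4, both $\|E'(\omega^k)\|^2$ and $|E(\omega^{k+1})-E(\omega^k)|$ are at most $Ce_k^2$. All the assertions follow. □

**Theorem 3.2** (strong convergence theorem) *Let $p=1$. Under the assumptions of Theorem 3.1, either $\omega^k$ converges to a stationary point of $E$, or $\|\omega^k\|\to\infty$. If every $E_j(x)$ tends to infinity as $|x|\to\infty$, the first alternative holds.*

**Proof** Apply Theorem 2.3 with $\psi_j=E_j'$. Conditions (a) and (b) follow from Theorem 3.1 and Lemma 2.4, and (c) follows from the form of the update.

If the $E_j$ tend to infinity, boundedness of $E(\omega^k)$ implies boundedness of $u^k$. Since $\omega^k-\omega^0$ lies in the span of the inputs, $\|\omega^k-\omega^0\|^2\le\|u^k-u^0\|^2/\lambda$. This excludes the second alternative. □

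**Remark 2** The second alternative cannot be omitted. It occurs for $E_j(x)=\ln(1+e^{-x})$, where $E$ has no stationary point.

**Theorem 3.3** *Assume (C1)–(C3), and let $\eta$ be admissible. Then $\omega^k$ converges to a global minimum point $\omega^*$, and for some $q\in(0,1)$,*
$$
E(\omega^k)+\|\omega^k-\omega^*\|^2\le Cq^kE(\omega^0).
$$
*If (2.16) holds, then also*
$$
E(\omega^{mJ})\le\big[1-\tfrac12\eta\lambda\mu(1-\eta/\bar\eta)\big]^mE(\omega^0).
$$

**Proof** Let $Y_m=\sum_{k\ge mJ}e_k^2$. Apply (3.1) with initial weight $\omega^{mJ}$, and then use (C3):
$$
Y_m\le CE(\omega^{mJ})\le\frac C{2\mu}e_{mJ}^2\le\frac C{2\mu}(Y_m-Y_{m+1}).
$$
Thus $Y_m$ decreases geometrically, and $e_k^2\le Cq^kE(\omega^0)$. The first assertion follows from $E(\omega^k)\le e_k^2/(2\mu)$ and $\|\omega^{k+1}-\omega^k\|\le\eta\sqrt\Lambda\,e_k$.

Under (2.16) we have $\eta L\Gamma<1$. Hence $\|d^m\|^2\ge e_{mJ}^2/4\ge\mu E(\omega^{mJ})/2$, and (2.17) gives the second assertion. □

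We turn to sharpness. Let $\eta_J$ be the unique root in $(0,2/(aL))$ of
$$
\Big(\frac2{\eta L}-a\Big)\Big(\frac2{\eta\ell}+a\Big)=\sigma_J^2. \tag{3.2}
$$
For $\rho=0$, condition (2.3) is exactly $\eta<\eta_J$.

By a *counterexample for $\eta$* we mean a problem and an initial weight with the following properties:

- (C1) and (C2) hold, and $\rho=0$;
- the $E_j$ are $C^\infty$, and they and their derivatives are bounded;
- the sequence (2.1) is bounded, and $\inf_k\|E'(\omega^k)\|>0$.

**Theorem 3.4** (sharpness theorem) *Let $J$ be even, $0<\lambda<\Lambda$ and $0<\ell\le L$. A counterexample for $\eta$ exists*

(i) *with two outputs and $J$ examples, if $\eta\ge\eta_J$;*

(ii) *with one output and $2J$ examples, if $\eta\ge\eta_J$;*

(iii) *with one output and $J$ examples, if $\eta\ge\eta_J$ and the maximum in (2.2) is attained at $\theta=\pi$;*

(iv) *with one output and $J$ examples, if $\eta\ell(\sigma_J-a)\ge2$.*

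**Proof** In (i)–(iii) it suffices to treat $\eta=\eta_J$, since for larger $\eta$ the errors can be multiplied by $\eta_J/\eta$. In these cases $PQ=\sigma_J^2$.

Let $\theta\in(0,\pi]$ attain the maximum in (2.2), with $\theta=\pi$ in (iii). Put $\beta=bM(\theta)$, so that
$$
\beta^2=\sigma_J^2+a^2\tau^2. \tag{3.3}
$$
Take $S$ and $v$ from Lemma 2.2. Let $G=aI+bS$, and let the inputs be the columns of $G^{1/2}$. Then (C1) holds, $D=aI$ and $K=b\widetilde S$.

*Step 1: an algebraic system.* We find real symmetric $p\times p$ matrices $W_0,W_1$ and vectors $x_0,x_1\in\mathbb C^p$, not both zero, such that
$$
(W_0-ia\tau I)x_0=i\beta x_1,\qquad(W_1-ia\tau I)x_1=i\beta x_0. \tag{3.4}
$$
We also require that the matrices $H_r=\frac2\eta(aI+W_r)^{-1}$, $r=0,1$, exist and have their eigenvalues in $[-\ell,L]$.

For $p=1$, the system has a nonzero solution if $(W_0-ia\tau)(W_1-ia\tau)+\beta^2=0$.

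- In (iii), $\tau=0$. Take $W_0=P$ and $W_1=-Q$. Then $H_0=L$ and $H_1=-\ell$.
- In (iv), take $W_0=\sigma_J$ and $W_1=-\sigma_J$. Then $|H_r|\le2/(\eta(\sigma_J-a))\le\ell$.

In both cases the solvability condition is (3.3).

In (i), put
$$
W_0=\begin{pmatrix}P&0\\0&-Q\end{pmatrix},\qquad N=\begin{pmatrix}c&\sqrt{1-c^2}\\ \sqrt{1-c^2}&-c\end{pmatrix},\qquad c=\frac{(P-Q)a\tau}{(P+Q)\beta}.
$$
By (3.3), $|c|<1$ and
$$
\det(W_0-ia\tau I-i\beta N)=\beta^2-a^2\tau^2-PQ+i\big[(Q-P)a\tau+(P+Q)\beta c\big]=0.
$$
Let $x_0\ne0$ be a null vector of this matrix, and set $x_1=Nx_0$ and $W_1=NW_0N$. Since $N^2=I$, (3.4) holds. Both $H_0$ and $H_1$ have eigenvalues $L$ and $-\ell$.

*Step 2: an undamped orbit.* Let $r(j)\in\{0,1\}$ be the parity of $j$, and define
$$
d_j=v_jx_{r(j)},\qquad u=\tfrac\eta2(1+i\tau)Gd,\qquad z=u-\eta Td.
$$
Multiplying $x_0,x_1$ by a common complex number, we arrange that $\operatorname{Re}d\ne0$ and $\|z\|\le1$. The identity $(1-e^{i\theta})(1+i\tau)=2$ and (2.5) give
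$$
u-\eta Gd=e^{i\theta}u,\qquad z=\tfrac\eta2\big[(a+ia\tau)I+ib(\tau S+i\widetilde S)\big]d.
$$
The matrix $S$ connects only indices of opposite parity. Hence (2.8) and (3.4) yield
$$
z_j=\tfrac\eta2v_j\big[(a+ia\tau)x_{r(j)}+i\beta x_{1-r(j)}\big]=\tfrac\eta2(aI+W_{r(j)})d_j,
$$
that is, $d_j=H_{r(j)}z_j$.

Run OGM with the quadratic functions $\frac12x\cdot H_{r(j)}x$, starting from the weight for which $u^0=\operatorname{Re}u$. As $T$ is strictly triangular, (2.4) and $d_j^m=H_{r(j)}z_j^m$ determine the orbit uniquely. Therefore
$$
(u^{mJ},z^m,d^m)=\operatorname{Re}\big(e^{im\theta}(u,z,d)\big). \tag{3.5}
$$

*Step 3: bounded nonnegative errors.* For $h\in[-\ell,L]$, choose an even, smooth, compactly supported function with values in $[-\ell,L]$ that equals $h$ on $[-1,1]$ and has integral zero. This is possible because $\ell,L>0$. Its odd primitive has compact support. Integrating once more gives a bounded smooth function $\phi_h$ with bounded derivatives and
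$$
\inf\phi_h=0,\qquad-\ell\le\phi_h''\le L,\qquad\phi_h'(x)=hx\quad(|x|\le1).
$$
Let $o_{j,1},\dots,o_{j,p}$ be orthonormal eigenvectors of $H_{r(j)}$, with eigenvalues $h_{j,1},\dots,h_{j,p}$. Define
$$
E_j(x)=\sum_{q=1}^p\phi_{h_{j,q}}(o_{j,q}\cdot x).
$$
These errors satisfy (C2), and $E_j'(x)=H_{r(j)}x$ on the unit ball. So (3.5) remains the orbit, and the weights are bounded.

By (3.5), $\|d^m\|+\|d^{m+1}\|$ is bounded away from zero. Indeed, for $\theta=\pi$ we have $d^m=\pm\operatorname{Re}d$. For $0<\theta<\pi$ the real-linear map $y\mapsto(\operatorname{Re}y,\operatorname{Re}(e^{i\theta}y))$ is injective, while $\|e^{im\theta}d\|$ is constant.

With $m=\lceil k/J\rceil$, Lemma 2.4 gives $\|d^m\|+\|d^{m+1}\|\le C\|E'(\omega^k)\|$. This proves (i), (iii) and (iv).

*Step 4: case (ii).* Regard the weight in (i) as a vector in $\mathbb R^{2J}$. Replace example $j$ by two consecutive examples, with inputs $o_{j,q}(\xi^j)^T$ and scalar errors $\phi_{h_{j,q}}$, $q=1,2$.

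The new Gram matrix has entries $G_{jj'}\,o_{j,q}\cdot o_{j',q'}$. It has diagonal $a$ and is orthogonally similar to $G\otimes I_2$. The two inputs in a pair are orthogonal, so their two updates reproduce one update of (i). Thus the weights remain bounded and $\|d^m\|$ is unchanged. The last argument of Step 3 applies again. □

Fix $p,J,\lambda,\Lambda,\ell,L$. Let $\eta^*$ be the supremum of the step sizes for which (2.1) gives $E'(\omega^k)\to0$ for every problem satisfying (C1) and (C2) and every initial weight. Let $\eta_0^*\ge\eta^*$ be the corresponding number for the problems with $\rho=0$.

**Corollary 3.1** (a) *For each even $J$ there is $\delta_J>0$ such that $\eta_0^*=\eta_J$ whenever $p\ge2$ or $b/a\le\delta_J$. Convergence can fail at $\eta_J$ itself. For $\ell=L$ this exact value is*
$$
\eta_0^*=\frac{2}{L\sqrt{a^2+\sigma_J^2}}.
$$

(b) *For every $p\ge1$, even $J$ and $\ell=L$,*
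$$
\sigma_J-a\le\frac2{L\eta_0^*}\le\frac2{L\eta^*}\le\sigma_J+\Lambda.
$$

(c) *For every $p\ge1$, both $\eta^*$ and $\eta_0^*$ have the asymptotic value (1.1) as $J\to\infty$ with the other parameters fixed. If $\ell=L$, this remains true when convergence is required for arbitrary orders.*

**Proof** A counterexample remains one if we add outputs on which the errors do not depend. It also remains one if we add examples with zero error whose inputs have squared length $a$ and are orthogonal to all the others.

(a) For $p\ge2$, combine Theorems 3.1 and 3.4(i). For even $J$, the function $M$ is smooth and symmetric about $\pi$, and $M/\tau\to1$ as $\theta\to0$. Hence
$$
\delta_J^{-2}:=\sup_{0<\theta<\pi}\frac{M(\theta)^2-M(\pi)^2}{\tau^2}
$$
is finite and at least $1$. If $b/a\le\delta_J$, the maximum in (2.2) is attained at $\pi$, and Theorem 3.4(iii) applies.

(b) The first inequality is trivial if $\sigma_J\le a$, and follows from Theorem 3.4(iv) otherwise. If $2/(\eta L)>\sigma_J+\Lambda$, then $Q>P>\sigma_J$, so Theorem 3.1 gives the last inequality.

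(c) Since $\sigma_J\to\infty$ and $\rho\le b$, condition (2.3) gives $\eta^*\ge(2-o(1))/(\sqrt{\ell L}\,\sigma_J)$. Theorem 3.4(ii) with $J'=2\lfloor J/4\rfloor$ gives
$$
\eta_0^*\le\eta_{J'}=\frac{2+o(1)}{\sqrt{\ell L}\,\sigma_{J'}}.
$$
Now use (2.10) and $ab=(\Lambda^2-\lambda^2)/4$. For arbitrary orders the upper bound still applies. When $\ell=L$, (2.16) and (2.11) give the matching lower bound. □

**Remark 3** These thresholds concern the worst case over inputs, errors and initial weights; a particular problem may tolerate larger steps. Outside the cases in (a), we do not determine the exact threshold for finite $J$.

## 4. Applications of Convergence Theorems

We first relate our assumptions to those of [1], where $p=1$. They are (B1), linear independence of the inputs; (B2), boundedness of $E_j'$ and $E_j''$; and (B3), $C_1I\le E''\le C_2I$ with $C_1>0$.

**Proposition 4.1** *Conditions (B1) and (B2) imply (C1) and (C2). Conditions (B1) and (B3) imply (C1)–(C3).*

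**Proof** Condition (B1) says that $G$ is positive definite, which gives (C1). Under (B2), take for $\ell=L$ any positive bound for all $|E_j''|$.

Under (B3), choose $y$ in the span of the inputs with $y\cdot\xi^j=1$ and $y\cdot\xi^{j'}=0$ for $j'\ne j$. Then $y^TE''(\omega)y=E_j''(\omega\cdot\xi^j)$ and $\|y\|^2=(G^{-1})_{jj}$. Hence $C_1/\Lambda\le E_j''\le C_2/\lambda$. This gives (C2), and (C3) with $\mu=C_1/\Lambda$. □

Thus Theorem 3.2 applies to every combination of activation and energy function covered by the weak convergence theorem of [1]. Dropping the bound on $E_j'$ also matters: (B2) makes $E'$ bounded and (B3) makes it unbounded, so the two cannot hold together on all of $\mathbb R^n$.

Next we compare step sizes. Let the inputs have unit length, let $\lambda<\Lambda$ be the extreme eigenvalues of $G$, and let $\ell=L$. By Lemma 2.4, the strong growth condition of [5] holds with constant $J/\lambda$. With this constant, the deterministic results [4, Theorem 3] and [5, Theorem 2] allow steps of at most
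$$
\frac{\sqrt\lambda}{2LJ^{3/2}}.
$$
By (2.11) and $a\le\Lambda\le J$, our bound $\bar\eta$ is always larger, since $\bar\eta\ge0.8\sqrt\lambda/(LJ^{3/2})$. For fixed $\lambda$ and $\Lambda$, the gain is of order $J^{3/2}/\ln J$. By Corollary 3.1(c), no further gain in the leading term is possible from the constants in (C1) and (C2) alone.

We close with two examples for $p=1$, in which $O^j$ denotes the desired output and (C1) is assumed.

**(i) An unbounded activation function with the square error.** Let $g(x)=(x^2+c^2)^{1/2}$, $c>0$, and let $E_j(x)$ equal $\frac12[O^j-g(x)]^2$ up to a constant. The derivative is unbounded, so (B2) fails. However,
$$
E_j''(x)=1-O^jc^2(x^2+c^2)^{-3/2}
$$
is bounded, and $E_j(x)\to\infty$ as $|x|\to\infty$. The weights therefore converge for every admissible step size and every initial value.

If $0\le O^j\le(1+\ell)c$ with $0<\ell\le1$, then (C2) holds with this $\ell$ and $L=1$. For $\rho=0$, (3.2) shows that the admissible range increases to the classical convex range $\eta<2/a$ as $\ell\to0$.

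**(ii) Errors without a Łojasiewicz inequality.** Let
$$
E_j(x)=\phi(|x-O^j|-1),\qquad\phi(y)=\begin{cases}y^3e^{-1/y}\sin^2(1/y),&y>0,\\0,&y\le0.\end{cases}
$$
These errors are smooth, satisfy (B2) and tend to infinity. The stationary set contains the region
$$
\{\omega:|\omega\cdot\xi^j-O^j|\le1,\ 1\le j\le J\},
$$
which has interior points. Each boundary point of this region is a limit of stationary points of positive energy, so the Kurdyka–Łojasiewicz inequality fails there. Arguments based on a thin stationary set or on that inequality therefore do not apply. Theorem 3.2 still gives convergence of the weights for every admissible step size and every initial value.
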